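# The Discriminative Kalman Filter with Small State Noise: A Sharp Threshold at $n^{-7}$

Claude

*Autonomous unpublished manuscript*

> *Gutta cavat lapidem.* ("Dripping water hollows the stone.")
>
> Ovid, *Epistulae ex Ponto*

## 1 Preface

Burkhart [Bur19] proved that the Discriminative Kalman Filter (DKF) approaches the Bayes filter in total variation as the number $n$ of observed dimensions grows, with the time and the state dynamics held fixed. In that limit the newest observation swamps all earlier ones, so little is left to filter. The same theorem also holds for the simpler "robust" DKF and cannot tell the two apart. We therefore ask: *how small may the state noise be, and hence how much history may matter, before the DKF fails?*

Let $\gamma$ be the smallest variance of the state noise, relative to the stationary variance. We show that the DKF is accurate at all times, for every stationary linear Gaussian state model, whenever $\gamma\gg n^{-7}$. The robust DKF requires $\gamma\gg n^{-3}$. Both exponents are sharp for log-linear Poisson neurons and logistic Bernoulli neurons, and we compute the limiting error at each threshold. The gap between them comes from a cancellation of biases that is built into the DKF's use of the conditional mean and covariance.

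## 2 Introduction

Let hidden states $Z_t\in\mathbb R^d$ and observations $X_t$ be linked by the network

$$
\begin{array}{ccccccc}
Z_1&\longrightarrow&Z_2&\longrightarrow&\cdots&\longrightarrow&Z_t\\
\downarrow&&\downarrow&&&&\downarrow\\
X_1&&X_2&&&&X_t
\end{array}
$$

The Bayes filter $\pi_t$ is the law of $Z_t$ given $X_{1:t}$. Earlier work on approximating it, and on the related static problem, can be sorted by how the observations are processed.

1. *Refit the likelihood near the current estimate.* Koyama et al. [Koy+10] give time-uniform error bounds for a Laplace filter of this kind. In a static setting, Dehaene and Barthelmé [DB15] show that expectation propagation finds the posterior mean to order $n^{-2}$. These methods need online access to the likelihood, which the DKF is designed to avoid.

2. *Transform each observation separately, then run a Kalman filter.* The DKF belongs here, and its consistency theorem for fixed dynamics appears in [Bur19, Ch. 3] and [Bur+20]. The closest work in spirit is that of Banerjee and Gurvich [BG25]. For scalar states with additive noise, they identify signal-to-noise regimes in which Goggin's score-transformed Kalman filter [Gog92] has nearly optimal mean squared error.

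3. *Pool separate summaries of a constant parameter.* Without dynamics, the DKF update is Tresp's Bayesian committee machine [Tre00]. It is well known in distributed estimation that bias survives pooling. For blocks of size $n$, the analyses in [ZDW13; GC22] allow about $n$ blocks, or about $n^2$ after explicit debiasing.

To our knowledge, no published result controls the DKF uniformly over the dynamics or locates its breakdown. The static case does not settle the matter. A filter's weights depend on the very observations they multiply, and fast directions of the state can transmit that dependence to slow ones.

## 3 The Filters

### 3.1 Model

After a linear change of coordinates, the stationary state model is

$$Z_0\sim\mathcal N(0,I),\qquad Z_t\mid Z_{t-1}\sim\mathcal N(AZ_{t-1},\Gamma),\qquad \Gamma=I-AA^\top\succ0 .$$

Let $\gamma\in(0,1]$ be the smallest eigenvalue of $\Gamma$, and let $p$ be the density of $\mathcal N(0,I)$.

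Given $Z_t=z$, the observation $X_t=(X_t^1,\dots,X_t^n)$ consists of $n$ independent channels, each with density $e^{\ell(x,z)}$ with respect to a fixed measure. One channel may itself be a finite group of differently tuned neurons. We write $(Z,X)$ for a generic pair $(Z_t,X_t)$, write $\mathbb E_z$ for expectation given $Z=z$, and set

$$L_t(z)=\sum_{i=1}^n\ell(X_t^i,z),\qquad J(z)=\mathbb E_z[\nabla\ell\,\nabla\ell^\top].$$

All derivatives of $\ell$ are taken in the state variable.

### 3.2 The DKF and the robust DKF

As in [Bur19, §2.4], let $f(x)=\mathbb E(Z\mid X=x)$ and $Q(x)=\mathbb V(Z\mid X=x)$. Put $h_t=Q(X_t)^{-1}f(X_t)$. Starting from $\mu_0=0$ and $\Sigma_0=I$, both filters compute

$$M_t=A\Sigma_{t-1}A^\top+\Gamma,\qquad \Sigma_t=(M_t^{-1}+\Lambda_t)^{-1},\qquad \mu_t=\Sigma_t(h_t+M_t^{-1}A\mu_{t-1}).\tag{1}$$

The **DKF** takes $\Lambda_t=Q(X_t)^{-1}-I$. As a safeguard, it takes $\Lambda_t=Q(X_t)^{-1}$ if the former matrix is not positive definite.

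The **robust DKF** makes the same first step and takes $\Lambda_t=Q(X_t)^{-1}$ for $t\ge2$. This agrees with [Bur19, §2.6.2] unless the safeguard acts at $t=1$. Under our assumptions, that event has probability smaller than any power of $1/n$.

We measure accuracy by

$$D_t=\mathbb E\,\mathrm{TV}\big(\pi_t,\mathcal N(\mu_t,\Sigma_t)\big)\in[0,1]$$

for the DKF, and write $D_t^{\rm rob}$ for the same quantity for the robust DKF.

## 4 Approximation Accuracy

Define the *memory*

$$N=\min\{t,\lceil(n\gamma)^{-1/2}\rceil\}.$$

Define a vector field $b$ on $\mathbb R^d$ by

$$b_i=-\frac1{2p}\sum_{j,k}\partial_j\partial_k\big(p\,(K_i)_{jk}\big),\qquad K_i(z)=J(z)^{-1}\,\mathbb E_z[\partial_i\nabla^2\ell]\,J(z)^{-1}.\tag{2}$$

Let $g\in[0,\infty)$ and $\tau\in(0,\infty]$, with $(g,\tau)\ne(0,\infty)$. For $j>0$ put $\omega(j)=\sqrt{j/g}\,\tanh(\tau\sqrt{gj})$, read as $\tau j$ when $g=0$. For a vector field $\beta$, put

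$$\mathcal D_{g,\tau}(\beta)=\mathbb E\operatorname{erf}\sqrt{\tfrac18\,\beta(Z)^\top\omega(J(Z))\,J(Z)^{-2}\beta(Z)} .$$

**Theorem 1.** *Suppose that*

- **A1.** *$\ell(x,\cdot)$ is smooth, and for all $k,q\ge1$ there is a $C$ with $\mathbb E_z\sup_{|y-z|\le1}|\nabla^k\ell(X^1,y)|^q\le Ce^{C|z|}$;*
- **A2.** *$J(z)$ is invertible and $\|J(z)^{-1}\|\le Ce^{C|z|}$ for some $C$;*
- **A3.** *$\sup_n n^{q/2}\,\mathbb E|f(X)-Z|^q<\infty$ for every $q\ge1$.*

*Then for every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and the observation model, such that for all $n$, $t$ and $A$,*

- **C1.** $D_t\le C\big(n^{-1/2+\varepsilon}+\sqrt{N/n^3}\big)$;
- **C2.** $D_t^{\rm rob}\le C\sqrt{N/n}$.

*Moreover, let $A=\sqrt{1-\gamma}\,I$, let $\gamma$ and $t$ depend on $n\to\infty$, and let $(g,\tau)$ be as above. Then*

- **C3.** *if $n^7\gamma\to g$ and $t/n^3\to\tau$, then $D_t\to\mathcal D_{g,\tau}(b)$;*
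- **C4.** *if $n^3\gamma\to g$ and $t/n\to\tau$, then $D_t^{\rm rob}\to\mathcal D_{g,\tau}(z\mapsto -z)$.*

**Corollary 2.** *Under A1–A3, for all state dynamics,*

$$\sup_tD_t\le C\big(n^{-1/2+\varepsilon}+(n^7\gamma)^{-1/4}\big),\qquad \sup_tD_t^{\rm rob}\le C\big(n^{-1/2}+(n^3\gamma)^{-1/4}\big).$$

*If $A=\sqrt{1-\gamma}\,I$ and $b\not\equiv0$, then*

$$\boxed{\ \sup_tD_t\to0\iff n^7\gamma\to\infty,\qquad \sup_tD_t^{\rm rob}\to0\iff n^3\gamma\to\infty.\ }$$

*If in addition $b\ne0$ almost everywhere and $n^7\gamma\to0$, then $\sup_tD_t\to1$.*

*Proof.* The bounds follow from $N\le1+(n\gamma)^{-1/2}$. For necessity, pass to a subsequence along which $n^7\gamma$ (or $n^3\gamma$) has a finite limit, and apply C3 (or C4) with $\tau=1$. For the last claim, apply C3 with $g=0$ and let $\tau\to\infty$. ∎

*Remark 3.* The following heuristic explains the exponents. Recursion (1) replaces the score $\nabla L_s(z)$ by $h_s-\Lambda_sz$. The true score has mean zero at the true state. If its replacement has mean of size $\rho$, the filter is displaced by about $\rho/n$, while the posterior has width $(nN)^{-1/2}$. The robust DKF has $\rho=1$ and so fails at $N\approx n$. Lemma 7 shows that the DKF has $\rho=1/n$, so it lasts until $N\approx n^3$.

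*Remark 4.* C1 assumes nothing about the condition number of $\Gamma$. It covers rotating states and states with several very different time scales.

*Remark 5.* Suppose $f$ is replaced by $f+n^{-1}e(f)$, where $e$ is smooth and bounded with bounded derivatives. This adds $J(Z_s)e(Z_s)+O(n^{-1/2})$ to $h_s$, and the proofs of C2 and C4 apply with $\beta=Je$. Thus any nonzero change of this form moves the threshold from $n^{-7}$ back to $n^{-3}$, although it is invisible to the Bernstein–von Mises theorem.

## 5 Examples

### 5.1 Exponential families

Let $\ell(x,z)=z\cdot T(x)-\Psi(z)$ satisfy A1 and A2. This includes any finite group of log-linear Poisson or logistic Bernoulli neurons whose preferred directions span $\mathbb R^d$. Since $\ell$ is concave in $z$, A3 holds by Lemma 10.

Here $J=\nabla^2\Psi$ and $K_i=-J^{-1}(\partial_iJ)J^{-1}$. Integrating by parts twice in (2) gives

$$\mathbb E\big[\nabla\Psi(Z)\cdot b(Z)\big]=\frac12\sum_{i=1}^d\mathbb E\,\big\|J^{-1/2}(\partial_iJ)J^{-1/2}(Z)\big\|_F^2 .$$

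The right side is positive unless $\Psi$ is quadratic. Since $b$ is real analytic, it is then nonzero almost everywhere. If $\Psi$ is quadratic, then $T$ is Gaussian with affine mean and constant covariance, and the DKF is exact. So in this class, in every dimension, *the exponent 7 is sharp for every model except the Kalman model*.

### 5.2 Scalar states

For $d=1$, $b\equiv0$ means that $pK_1$ is affine. As $pK_1$ vanishes at infinity, this happens exactly when $\mathbb E_z\ell'''\equiv0$.

For Poisson counts with mean $e^z$, formula (2) gives $b(z)=\frac12z(z+2)e^{-z}$. With $\gamma=g\,n^{-7}$ and $t\gg n^3$, C3 becomes

$$D_t\to\mathbb E\operatorname{erf}\left(\frac{|Z(Z+2)|\,e^{-7Z/4}}{\sqrt{32}\;g^{1/4}}\right).$$

## 6 Proof of Theorem

For random quantities, $U=O(c)$ means that $\|U\|_{L^q}\le C_qc$ for every finite $q$, uniformly in $n$, the time indices and the dynamics under consideration. Such bounds multiply, and they survive conditional expectation.

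A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, and an event is negligible if its indicator is. If $U=O(1)$, then $\{|U|>n^\varepsilon\}$ is negligible, as is a union of polynomially many such events.

A smooth function is *tempered* if it and each of its derivatives obey a bound $Ce^{C|z|}$. For a polynomial $F$ in the derivatives of $\ell$, A1 and Fubini's theorem give $\nabla\mathbb E_zF=\mathbb E_z[\nabla F+F\nabla\ell]$, so $\mathbb E_zF$ is tempered. In particular $\mathbb E_z\nabla\ell=0$ and $\mathbb E_z\nabla^2\ell=-J$. By A2, the functions $J^{-1}$ and $b$ are tempered too.

Since total variation is at most one, we may assume that $n$ is large and $N\le n^4$.

Let $\mathbf S$ be the covariance matrix of the path $Z_{1:t}$. Let $\hat{\mathbf P}$ be the Gaussian law obtained by reweighting $\mathcal N(0,\mathbf S)$ with $\prod_s\exp(h_s\cdot z_s-\frac12z_s^\top\Lambda_sz_s)$. Its last marginal is $\mathcal N(\mu_t,\Sigma_t)$, and its covariance is

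$$G=(\mathbf S^{-1}+\mathbf\Lambda)^{-1},\qquad \mathbf\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_t),$$

with $d\times d$ blocks $G_{js}$. Define

$$a_s=\Sigma_t^{-1/2}G_{ts},\qquad r_s=h_s-\Lambda_sZ_s-\nabla L_s(Z_s),\qquad m_s=\mathbb E[r_s\mid Z_s],\qquad \Delta_s=\Lambda_s-nJ(Z_s).$$

Thus $r_s$ is the error in the score at time $s$, and $a_s$ is the weight it receives.

Induction gives $M_s\preceq I$ and $\Sigma_s\preceq I$, so by A3

$$\Sigma_s\preceq(I+\Lambda_s)^{-1}\preceq Q(X_s)=O(1/n).$$

Let $\lambda_s$ be the least eigenvalue of $\Lambda_s$, and let $\xi_s=1+2n\|Q(X_s)\|=O(1)$. Outside the negligible event $\|Q(X_s)\|>\frac12$, we have

$$\lambda_s\ge n/\xi_s.\tag{3}$$

*Proof of Theorem 1.* We use four estimates, proved in Lemmas 6–9 below.

**(E1)** For any $X_{1:t}$-measurable vector $\delta$,

$$\mathbb E\,\mathrm{TV}\big(\pi_t,\mathcal N(\mu_t-\delta,\Sigma_t)\big)\le\frac12\Big\|\sum_sa_sr_s-\Sigma_t^{-1/2}\delta\Big\|_{L^2}.$$

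**(E2)** We have $r_s=O(1)$, $\Delta_s=O(\sqrt n)$, and

$$m_s=\rho\,\big(\beta(Z_s)+O(n^{-1/2})\big),\qquad \mathbb E[\Delta_s\otimes(r_s-m_s)\mid Z_s]=O(1).$$

Here $\rho=1/n$ and $\beta=b$ for the DKF, while $\rho=1$ and $\beta(z)=-z$ for the robust DKF at times $s\ge2$.

**(E3)** We have $\|a_s\|\le\|\Sigma_s\|^{1/2}\le1$. For any random variables $y_s=O(1+(t-s)/N)$,

$$\sum_s\|a_s\|\,|y_s|=O\big(\sqrt{N/n}\big).$$

**(E4)** There are $y_s=O(1)$ and $R$ with $\|R\|_{L^2}\le Cn^{-1/2+\varepsilon}$ such that

$$\Big|\sum_sa_s(r_s-m_s)\Big|\le R+\sum_s\|a_s\|\,\|\Sigma_s\|\,y_s .$$

C2 follows from (E1) with $\delta=0$ and (E3) with $y_s=r_s$. For C1, (E4) gives

$$\Big|\sum_sa_sr_s\Big|\le R+\sum_s\|a_s\|\big(|m_s|+\|\Sigma_s\|y_s\big).$$

The bracket is $O(1/n)$, so (E3) and (E1) give C1.

We prove C3 and C4 together. Put $\alpha=\sqrt{1-\gamma}$ and $\nu=n/\rho^2$, so that $\nu=n^3$ for the DKF and $\nu=n$ for the robust DKF. In both cases $n\nu^2\gamma\to g$, $t/\nu\to\tau$, and $N$ is of order $\nu$. Take

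$$\delta=\frac\rho n\,(J^{-1}\beta)(f(X_t))=\frac\rho n\big((J^{-1}\beta)(Z_t)+O(n^{-1/2})\big).$$

The second equality uses A3, temperedness, and Jensen's inequality $\mathbb Ee^{C|f(X)|}\le\mathbb Ee^{C|Z|}$.

*The shifted filter is accurate.* The last block column of $\mathbf S$ has entries $\alpha^{t-s}I$. Hence the $(t,t)$ block of the identity $G+G\mathbf\Lambda\mathbf S=\mathbf S$ reads $\Sigma_t+\sum_s\alpha^{t-s}G_{ts}\Lambda_s=I$. It follows that

$$\sum_sa_sr_s-\Sigma_t^{-1/2}\delta=\sum_sa_s(r_s-m_s)+\sum_sa_s(m_s-\alpha^{t-s}\Lambda_s\delta)-\Sigma_t^{1/2}\delta.\tag{4}$$

The last term is $O(1/n)$.

For the middle term, both $Z_s-Z_t$ and $1-\alpha^{t-s}$ are $O(\sqrt{\gamma(t-s)})$, and $\gamma N\le C/n$. So (E2) gives, for $s\ge2$,

$$m_s-\alpha^{t-s}\Lambda_s\delta=O\big(\rho\,n^{-1/2}(1+(t-s)/N)\big).$$

By (E3) these terms contribute $O(\rho\,n^{-1/2}\sqrt{N/n})=O(n^{-1/2})$. The term $s=1$ contributes $O(n^{-1/2})$ because $\|a_1\|\le\|\Sigma_1\|^{1/2}$.

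For the first term, (1) gives $\|\Sigma_s\|\le\phi_s(\|\Sigma_{s-1}\|+\gamma)$, where $\phi_s(x)=x/(1+\lambda_sx)$ is increasing and 1-Lipschitz. Iterating $k=\lceil\sqrt n\rceil$ times and using (3), we obtain for $s\ge k$

$$\|\Sigma_s\|\le\min\Big\{1,\ k\gamma+\Big(\sum_{j=s-k+1}^s\lambda_j\Big)^{-1}\Big\}=O(n^{-3/2}).$$

By (E3), these times contribute $O(n^{-1/2})$ to the sum on the right of (E4). The times $s<k$ contribute $O(k/n)=O(n^{-1/2})$.

Thus (4) tends to zero in $L^2$. By (E1) and the formula for the total variation distance between two Gaussians of equal covariance, the filter's error is

$$\mathbb E\operatorname{erf}\sqrt{\tfrac18\,\delta^\top\Sigma_t^{-1}\delta}+o(1).\tag{5}$$

*The limiting covariance.* If $\tau<\infty$, put $\tau'=\tau$ and $k=t$. Otherwise fix a finite $\tau'>0$ and put $k=\lfloor\tau'\nu\rfloor$. For each of the last $k$ times, $\Lambda_s/n-J(Z_t)=O(n^{-1/2})$. There are polynomially many such times. So for any $\eta>0$, with probability tending to one, all these $\Lambda_s$ lie between $(1-\eta)nJ(Z_t)$ and $(1+\eta)nJ(Z_t)$.

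In (1), $\Sigma_s$ is increasing in $\Sigma_{s-1}$ and decreasing in $\Lambda_s$. We may therefore compare with scalar recursions along the eigenvectors of $J(Z_t)$. With $\Lambda_s=nj$, the variable $x=1/(n\nu\Sigma)$ evolves by the Möbius map with matrix

$$\begin{pmatrix}1+nj\gamma&j(1-\gamma)/\nu\\ n\nu\gamma&1-\gamma\end{pmatrix}=I+\frac1\nu\begin{pmatrix}0&j\\ g&0\end{pmatrix}+o(1/\nu).$$

Its $k$th power converges to $\exp\big(\tau'\left(\begin{smallmatrix}0&j\\ g&0\end{smallmatrix}\right)\big)$, locally uniformly in $j>0$. The limiting map sends $0$ to $\sqrt{j/g}\tanh(\tau'\sqrt{gj})$. If $g>0$, it sends $\infty$ to $\sqrt{j/g}\coth(\tau'\sqrt{gj})$.

When $\tau<\infty$, the initial value is $x=1/(n\nu)\to0$. When $\tau=\infty$, we use $0\preceq\Sigma_{t-k}\preceq I$ and let $\tau'\to\infty$. In both cases, letting $\eta\to0$ gives

$$\Sigma_t^{-1}/(n\nu)-\omega(J(Z_t))\to0\quad\text{in probability}.$$

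Since $(\rho/n)^2n\nu=1$, bounded convergence in (5) proves C3 and C4. ∎

**Lemma 6 (reduction to the score error).** *(E1) holds.*

*Proof.* Fix $X_{1:t}$, and let $\mathbf P$ be the true posterior density of the path. At $z=Z_{1:t}$, the gradient of $\log(\mathbf P/\hat{\mathbf P})$ in $z_s$ is $-r_s$.

Use the coordinates $z_t$ and $v=(z_s-G_{st}\Sigma_t^{-1}z_t)_{s<t}$, which are independent under $\hat{\mathbf P}$. Let $q_v$ be the density of $z_t$ given $v$ under $\mathbf P$, and let $q'$ be the density of $\mathcal N(\mu_t-\delta,\Sigma_t)$. Differentiating with $v$ fixed gives, at the true path,

$$\nabla_{z_t}\log(q_v/q')=-\Sigma_t^{-1}\Big(\sum_sG_{ts}r_s-\delta\Big).$$

The Gaussian logarithmic Sobolev inequality [Gro75] states that

$$\mathrm{KL}(q\|q')\le\frac12\int\big|\Sigma_t^{1/2}\nabla\log(q/q')\big|^2q$$

for every smooth positive density $q$. Apply it to $q_v$ and average over $v$. Since $\pi_t$ is the mixture of the $q_v$, convexity gives

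$$\mathrm{KL}(\pi_t\|q')\le\frac12\,\mathbb E\Big[\Big|\sum_sa_sr_s-\Sigma_t^{-1/2}\delta\Big|^2\,\Big|\,X_{1:t}\Big].$$

Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and Jensen's inequality finish the proof. ∎

**Lemma 7 (two cancellations).** *(E2) holds.*

Expansions of posterior moments are classical [Joh70], and we generate them by integration by parts as in [DB15]. We need only their existence and parity. The coefficients of $m_s$ are then identified by duality.

*Proof.* Drop the time index. Changing $\Lambda$ from $Q^{-1}-I$ to $Q^{-1}$ subtracts $Z$ from $r$ and adds $I$ to $\Delta$, and the safeguard acts only on a negligible event. It therefore suffices to treat $\Lambda=Q^{-1}-I$.

The density of $Z$ given $X$ is proportional to $e^{-V}$, where $V(y)=|y|^2/2-L(y)$, and

$$r=\nabla V(Z)-Q^{-1}(Z-f).\tag{6}$$

*Step 1: expansions.* Let $\bar\ell_k(z)=\mathbb E_z\nabla^k\ell$ and $W_k=n^{-1/2}(\nabla^kL(Z)-n\bar\ell_k(Z))$. The Marcinkiewicz–Zygmund inequality gives $W_k=O(1)$. By the moment–cumulant formula, a monomial of degree $e$ in the entries of the $W_k$ has conditional mean, given $Z$, of the form

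$$\sum_{0\le j\le e/2}c_j(Z)\,n^{j-e/2},\qquad c_j\text{ tempered}.\tag{7}$$

Say that $U$ has an *expansion of parity $e$* if, for every $k$,

$$U=\sum_{0\le j<k}n^{-j/2}P_j+O(n^{-k/2}).$$

Here $P_j$ must be a polynomial in $W$ of the same parity as $e+j$, whose coefficients are tempered functions of $Z$ that do not depend on $n$. Such expansions can be multiplied, and their parities add.

*Step 2: posterior moments.* Let $Y$ be a draw from the posterior, independent of $Z$ given $X$. Put $u=\sqrt n(Y-Z)$, which is $O(1)$ by A3, and write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid X,Z]$. With $J=J(Z)$, Taylor's theorem gives

$$n^{-1/2}\nabla V(Y)=Ju-W_1+\sum_{1\le j<k}n^{-j/2}R_j+O(n^{-k/2}).$$

Each $R_j$ is a polynomial in $(W,u)$ of parity $j+1$ with tempered coefficients, and

$$R_1=Z-W_2u-\tfrac12\bar\ell_3[u,u].$$

On $|Y-Z|\le1$ the remainder is controlled by A1. The complementary event is negligible and all terms are $O(1)$, because $\nabla V(Y)$ has the same law as $\nabla V(Z)=Z-\sqrt nW_1$.

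For a polynomial $\chi(u)$, integration by parts gives $\langle\chi\,n^{-1/2}\nabla V(Y)\rangle=\langle\nabla\chi\rangle$. There is no boundary term, since $\chi e^{-V}$ and its gradient are almost surely integrable. Hence

$$J\langle\chi u\rangle=W_1\langle\chi\rangle+\langle\nabla\chi\rangle-\sum_{1\le j<k}n^{-j/2}\langle\chi R_j\rangle+O(n^{-k/2}).\tag{8}$$

Induct on $k$, and for each $k$ on the degree. This shows that every moment of $u$ of degree $e$ under $\langle\cdot\rangle$ has an expansion of parity $e$. By the case $k=1$, its leading term is the corresponding moment of $\mathcal N(J^{-1}W_1,J^{-1})$.

In particular, $\sqrt n(f-Z)=\langle u\rangle$ has an odd expansion beginning with $J^{-1}W_1$, and $B=nQ$ has an even expansion beginning with $J^{-1}$.

The identity $\langle\nabla V(Y)(Y-f)^\top\rangle=I$ and Cauchy–Schwarz give $Q^{-1}\preceq\langle\nabla V(Y)\nabla V(Y)^\top\rangle$, so $B^{-1}=O(1)$. Iterating $B^{-1}=J-J(B-J^{-1})B^{-1}$ now shows that $B^{-1}$ has an even expansion beginning with $J$.

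*Step 3: parity.* Since $n^{-1/2}r=B^{-1}\langle u\rangle+n^{-1/2}Z-W_1$, we obtain

$$r=P_1+n^{-1/2}P_2+n^{-1}P_3+O(n^{-3/2}),\qquad \Delta=\sqrt n\,P'+O(1),$$

where $P_1,P_3$ are even in $W$ and $P_2,P'$ are odd. So $r=O(1)$ and $\Delta=O(\sqrt n)$.

By (7), odd polynomials have conditional mean $O(n^{-1/2})$. Therefore $\mathbb E[\Delta\otimes(r-m)\mid Z]=O(1)$. Again by (7), there are tempered $\beta_0,\beta_1$ with

$$m=\beta_0(Z)+n^{-1}\beta_1(Z)+O(n^{-3/2}).\tag{9}$$

*Step 4: duality.* Put $v=Z-f$. By (6) and integration by parts,

$$\mathbb E[r\mid X]=0,\qquad \mathbb E[rv^\top\mid X]=0,\qquad \mathbb E[r\,v_jv_k\mid X]=-Q^{-1}\mathbb E[v\,v_jv_k\mid X].\tag{10}$$

Let $\tilde u=u-\langle u\rangle$ and $\chi=\tilde u_j\tilde u_k-\langle\tilde u_j\tilde u_k\rangle$. Its coefficients are $(X,Z)$-measurable and $O(1)$, so (8) applies, with $\langle\chi\rangle=0$ and $\langle\nabla\chi\rangle=0$.

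Evaluating $\langle\chi R_1\rangle$ with the leading Gaussian moments shows that its $i$th entry is $-(K_i)_{jk}(Z)+O(n^{-1/2})$. Thus

$$(J\langle\chi u\rangle)_i=n^{-1/2}(K_i)_{jk}(Z)+O(n^{-1}).$$

Since $\mathbb E[v\,v_jv_k\mid X]=n^{-3/2}\langle\chi u\rangle$ and $Q^{-1}=nJ+O(\sqrt n)$, (10) yields

$$\mathbb E[r_iv_jv_k\mid X]=-n^{-1}(K_i)_{jk}(Z)+O(n^{-3/2}).$$

Now take $\phi\in C_c^\infty(\mathbb R^d)$ and expand $\phi(Z)$ about $f$. By (10), the constant and linear terms contribute nothing to $\mathbb E[\phi(Z)r_i]$. Therefore

$$\mathbb E[\phi(Z)m_i]=-\frac1{2n}\,\mathbb E\operatorname{tr}\big(\nabla^2\phi(Z)K_i(Z)\big)+O(n^{-3/2})=\frac1n\,\mathbb E[\phi(Z)b_i(Z)]+O(n^{-3/2}).$$

As $\phi$ is arbitrary, comparison with (9) gives $\beta_0=0$ and $\beta_1=b$. ∎

**Lemma 8 (memory).** *(E3) holds. Moreover, if $\mathcal I=\{1\le s\le t:\ t-s<n^{10}\}$, the part of the sum in (E3) over $s\notin\mathcal I$ is negligible.*

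The first step is an elementary, quantitative form of the contraction of Kalman filters with random coefficients studied by Bougerol [Bou93].

*Proof.* Fix a unit vector $e$ and put

$$v_s=a_s^\top e,\qquad w_s=M_s^{-1}v_s,\qquad \mathcal E_s=v_s^\top\Sigma_s^{-1}v_s,$$

so that $\mathcal E_t=1$. The Gaussian smoothing identity $G_{s-1,t}=\Sigma_{s-1}A^\top M_s^{-1}G_{st}$ [RTS65] gives $v_{s-1}=\Sigma_{s-1}A^\top w_s$. Hence, by (1),

$$\mathcal E_s=v_s\cdot w_s+v_s^\top\Lambda_sv_s,\qquad \mathcal E_{s-1}=v_s\cdot w_s-w_s^\top\Gamma w_s.\tag{11}$$

Summing differences gives $\sum_{j\le s}\lambda_j|v_j|^2\le\mathcal E_s$. We also have

$$\mathcal E_s-\mathcal E_{s-1}\ge\lambda_s|v_s|^2+\gamma|w_s|^2\ge2\sqrt{\gamma\lambda_s}\;v_s\cdot w_s\ge2\sqrt{\gamma\lambda_s}\;\mathcal E_{s-1}.\tag{12}$$

Since $M_s\preceq I$, we have $|w_s|^2\ge v_s\cdot w_s$, and (11) gives $\mathcal E_{s-1}\le(1-\gamma)\mathcal E_s$. Thus

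$$\|a_s\|\le\|\Sigma_s\|^{1/2}(1-\gamma)^{(t-s)/2}.$$

If some time lies outside $\mathcal I$, then $N\le n^4$ forces $\gamma\ge n^{-9}$. The contribution of all such times is therefore negligible.

We may now assume (3) throughout $\mathcal I$, using $\|a_s\|\le1$ on the negligible event where it fails. Divide $\mathcal I$ into blocks $\mathcal I_k=\{s\in\mathcal I:kN\le t-s<(k+1)N\}$. Summing over $e$ in an orthonormal basis and using (12) gives

$$\sum_{s\in\mathcal I_k}\lambda_s\|a_s\|^2\le d\,\theta_k^2,\qquad \theta_k=\prod_{j=t-kN+1}^t\big(1+2\sqrt{\gamma\lambda_j}\big)^{-1/2}.$$

If $k\ge1$ and $\mathcal I_k$ is nonempty, then $N<t$, so $\sqrt{n\gamma}\ge1/N$. By (3), the $j$th factor of $\theta_k$ is at most $\exp(-1/(2N\sqrt{\xi_j}))$. Jensen's inequality gives

$$\theta_k\le\frac1{kN}\sum_je^{-k/(2\sqrt{\xi_j})}\le\frac C{k^4}\cdot\frac1{kN}\sum_j\xi_j^2=O(k^{-4}).$$

Also $\theta_0=1$. By Cauchy–Schwarz,

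$$\sum_{s\in\mathcal I_k}\|a_s\||y_s|\le\sqrt d\,\theta_k\Big(\frac1n\sum_{s\in\mathcal I_k}\xi_s|y_s|^2\Big)^{1/2}=O\big((k+1)^{-3}\sqrt{N/n}\big).$$

Summing over $k$ proves (E3). ∎

**Lemma 9 (decoupling the weights).** *(E4) holds.*

*Proof.* Take $\varepsilon<1/4$ and write $\zeta_s=r_s-m_s$. By Lemma 8, the times outside $\mathcal I$ may be absorbed into $R$. So may the whole sum on any negligible event.

*Truncation.* Condition on $Z_{1:t}$ and on the $X_s$ with $s\notin\mathcal I$. The remaining observations are then independent. We may assume that $\|J(Z_s)^{-1}\|\le n^\varepsilon$ throughout $\mathcal I$.

For $s\in\mathcal I$, replace $(\Delta_s,\zeta_s)$ by $(0,0)$ whenever $\|\Delta_s\|>n^{1/2+\varepsilon}$ or $|\zeta_s|>n^\varepsilon$. Recompute $G$ and $\Sigma_s$ from $\Lambda_s=nJ(Z_s)+\Delta_s$. Outside a negligible event, nothing changes. Now, for every value of the observations,

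$$\tfrac12\,nJ(Z_s)\preceq\Lambda_s\preceq2\,nJ(Z_s),\qquad s\in\mathcal I.\tag{13}$$

Let $\bar\Sigma$ be the value of $\Sigma_t$ when $\Delta_s=0$ for all $s\in\mathcal I$. It is fixed by our conditioning, and $\frac12\bar\Sigma\preceq\Sigma_t\preceq2\bar\Sigma$ by (13). Up to constant factors, it therefore suffices to bound $\sum_{s\in\mathcal I}F_s$, where

$$F_s=\tilde a_s\zeta_s,\qquad \tilde a_s=\bar\Sigma^{-1/2}G_{ts}.$$

A superscript $(j)$ will mean that $\Delta_j$ has been set to zero, which removes the dependence on $X_j$. The resolvent identity gives

$$\tilde a_s-\tilde a_s^{(j)}=-\tilde a_j\Delta_jG^{(j)}_{js}.\tag{14}$$

The diagonal blocks of $G\mathbf\Lambda G\preceq G$, and of its analogue for $G^{(j)}$, together with (13) give

$$G^{(j)}_{jj}\preceq(nJ(Z_j))^{-1},\qquad \sum_{s\in\mathcal I}\|\tilde a_s\|^2\le Cn^{-1+\varepsilon},\qquad \sum_{s\in\mathcal I}\|G^{(j)}_{js}\|^2\le Cn^{-2+2\varepsilon}.\tag{15}$$

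Let $\mathsf E_s$ integrate out $X_s$ alone, and put $\Pi_s=\mathrm{id}-\mathsf E_s$. We split $F_s=\Pi_sF_s+\mathsf E_sF_s$.

*The centered parts.* We use a variant of the Efron–Stein argument [ES81]. The $\Pi_s$ are commuting orthogonal projections in $L^2$, so

$$\mathbb E\Big|\sum_s\Pi_sF_s\Big|^2=\sum_{s,j}\mathbb E\big[\Pi_j\Pi_sF_s\cdot\Pi_s\Pi_jF_j\big]\le\sum_{s,j}\mathbb E|\Pi_j\Pi_sF_s|^2 .$$

For $j\ne s$, the projection $\Pi_j$ annihilates $\tilde a_s^{(j)}\zeta_s$. By (14) and (15), the last sum is at most

$$\sum_s\mathbb E|\tilde a_s\zeta_s|^2+\sum_{j\ne s}\mathbb E\big|\tilde a_j\Delta_jG^{(j)}_{js}\zeta_s\big|^2\le C\big(n^{-1+3\varepsilon}+n^{-2+7\varepsilon}\big).$$

Since $\varepsilon$ is arbitrary, this part may be absorbed into $R$.

*The conditional means.* Put $H=G^{(s)}_{ss}$, which does not depend on $X_s$. By (15), $\|H\|\le\|J(Z_s)^{-1}\|/n$, and so $\|\Delta_sH\|\le\frac12$.

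We also have $H\preceq2G_{ss}\preceq2\Sigma_s$. The first inequality follows from (13). The second holds because $\Sigma_s$ is the value of $G_{ss}$ when $\Lambda_{s+1},\dots,\Lambda_t$ are set to zero.

By (14), $\tilde a_s=\tilde a_s^{(s)}(I+\Delta_sH)^{-1}$. Therefore $\|\tilde a_s^{(s)}\|\le2\|\tilde a_s\|$, and

$$\mathsf E_sF_s=\tilde a_s^{(s)}\Big(\mathsf E_s\zeta_s-\mathsf E_s[\Delta_sH\zeta_s]+\mathsf E_s\big[(\Delta_sH)^2(I+\Delta_sH)^{-1}\zeta_s\big]\Big).$$

The first term in the bracket is negligible, since it was zero before truncation. The other two have total size at most

$$C\|H\|\Big(\big|\mathsf E_s[\Delta_s\otimes\zeta_s]\big|+n^{-1}\|J(Z_s)^{-1}\|\;\mathsf E_s\big[\|\Delta_s\|^2|\zeta_s|\big]\Big).$$

The expression in parentheses is $O(1)$ by (E2), because truncation changes it negligibly. Since $\|H\|\le2\|\Sigma_s\|$, taking $y_s$ to be a constant multiple of that expression proves (E4). ∎

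**Lemma 10 (concave models).** *If A1 and A2 hold and $\ell(x,\cdot)$ is concave, then A3 holds.*

*Proof.* Put $\kappa=\|J(Z)^{-1}\|=O(1)$ and $\varrho=4\kappa|\nabla L(Z)|/n=O(n^{-1/2})$. By A1, we have $-\nabla^2L/n=J(Z)+O(n^{-1/4})$ uniformly on the ball of radius $n^{-1/4}$ about $Z$.

Outside a negligible event, it follows that $-\nabla^2L\succeq\frac n{2\kappa}I$ on this ball and that $\varrho<n^{-1/4}$. Then $L(y)<L(Z)$ whenever $\varrho<|y-Z|\le n^{-1/4}$. By concavity, $L$ has a unique maximizer, and it lies within $\varrho$ of $Z$.

Let $\hat z(X)$ be the maximizer of $L$ when it exists, is unique, and has norm at most $n$. Otherwise let $\hat z=0$. Then $\hat z-Z=O(n^{-1/2})$, and the same bound holds for $f-\hat z=\mathbb E[Z-\hat z\mid X]$. ∎

## 7 Discussion

The DKF fixes its Gaussian approximation to each observation without consulting the past, so one might expect its errors to accumulate quickly. Two cancellations slow this down. Moment matching makes the score error orthogonal to affine functions of the state, which removes its leading mean. Parity removes its leading correlation with the filter's own weights. Together they let the DKF combine any $o(n^3)$ time steps, whatever the dynamics. The robust DKF loses the first cancellation by omitting the term $-I$, and in general it can combine only $o(n)$.

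Our assumptions are stronger than those of [Bur19]: the channels are conditionally independent and identically distributed, and the model is smooth. The results also concern the exact functions $f$ and $Q$. Remark 5 shows that a smooth regression error of order $1/n$ already removes the advantage, so nothing here conflicts with the report in [Bur19] that the robust DKF often does better on real data.

We do not know whether the factor $n^\varepsilon$ in C1 can be dropped, or whether some other choice of $f$ and $Q$, made without knowledge of the dynamics, can improve on the exponent 7 for all state models at once.
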